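# A Universal Prior for Bayesian Kernel Models

Claude

*Autonomous unpublished manuscript*

### Abstract

A Bayesian kernel model writes an unknown function as the integral of a kernel against a random signed measure. Pillai et al. (2007) asked how the process priors available for this measure compare. We show that one explicit prior dominates every exchangeable random measure with the same base measure that satisfies a weak tail condition. This class includes Gaussian white noise, all Lévy processes with a moment of some positive order, and marked Dirichlet processes. The dominating prior is a compound Poisson process whose jump distribution is drawn from a Dirichlet process. If the posterior of any competitor contracts at a function at a polynomial rate, then this prior attains the same rate there, in average predictive risk and for every fractional posterior. No logarithmic factor is lost, and the result holds for every bounded kernel and input distribution, with constants free of the dimension. The proof rests on an inverse small ball theorem: an approximation achieved with probability $e^{-D}$ needs only $O(D/\log D)$ distinct weights. We also show that no single Lévy process is universal, and we identify exactly the function space accessible to priors with independent random signs.

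**Keywords:** reproducing kernel Hilbert space, non-parametric Bayesian methods, exchangeable random measures, Lévy processes, Dirichlet processes, small ball probabilities

## 1. Introduction

Kernel estimators are usually defined by penalizing a loss with the norm of a reproducing kernel Hilbert space (RKHS) $\mathcal H_K$. A Bayesian treatment calls instead for a prior on functions, preferably one that depends on neither the sample size nor the eigenfunctions of the kernel. The Bayesian kernel model of Pillai et al. (2007) obtains such a prior by setting

$$f(x)=\int_{\mathcal X}K(x,u)\,Z(du), \tag{1}$$

where $Z$ is a random signed measure. Those authors showed that (1) maps finite measures onto a dense subspace of $\mathcal H_K$, and they discussed Gaussian, Lévy and Dirichlet process priors for $Z$. They left open the consistency of the posterior, the finer function classes associated with each prior, and the comparison of the priors, particularly in high dimensions.

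Density cannot settle the comparison, since very different priors have the same closed support. A finer function space is needed. Let $\|\cdot\|$ be the $L^2$ norm of the input distribution $P$. For a prior $\Pi$ and $p>0$ put

$$\varphi_\Pi(f_0,\epsilon)=-\log\Pi(\|f-f_0\|\le\epsilon),\qquad 
\mathcal S_p(\Pi)=\big\{f_0\mid \varphi_\Pi(f_0,\epsilon)=O(\epsilon^{-p})\text{ as }\epsilon\to0\big\}.$$

In a sense made precise in Section 5, $\mathcal S_p(\Pi)$ consists of the functions that $\Pi$ learns at rate $n^{-1/(2+p)}$. One might expect these spaces to be incomparable, with Gaussian noise suited to spatially homogeneous functions and jump processes to sparse ones. This leads to the following question:

> Is there one prior on $Z$ whose function space contains that of every other process prior, whatever the kernel?

Fix a probability measure $F_0$ for the knots, and let $\Pi_*$ be the law of

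$$Z=\sum_{j=1}^N\theta_j\delta_{u_j},\qquad N\mid\Lambda\sim\mathbf{Po}(\Lambda),\qquad \theta_j\mid G\overset{iid}{\sim}G,\qquad u_j\overset{iid}{\sim}F_0. \tag{2}$$

Here $\Lambda$ has density $(1+\Lambda)^{-2}$ on $(0,\infty)$, and $G$ is an independent Dirichlet process with unit mass and standard Cauchy base measure. Thus $Z$ is a Lévy process with the random Lévy measure $\Lambda G$. The competitors are the exchangeable random measures satisfying a tail condition that we call tameness (Definition 4).

**Theorem 1** *For every bounded kernel, every input distribution, every $p>0$ and every tame exchangeable prior $\Pi$ with base measure $F_0$,*

$$\mathcal S_p(\Pi)\subseteq\mathcal S_p(\Pi_*).$$

Earlier results treat one family of priors at a time. For Gaussian priors, van der Vaart and van Zanten (2008) and Castillo (2008) express rates through the concentration function, and Szabó et al. (2013) analyze an estimated amplitude. Wolpert et al. (2011) develop Lévy kernel priors. Rates over smoothness classes, up to logarithms, are known for kernel mixtures with adaptive bandwidths (de Jonge and van Zanten, 2010; Naulet and Barat, 2018). Fang and Ghosh (2022) treat finite kernel expansions with a well-conditioned kernel matrix. Heavy-tailed coefficients are known to give adaptation in a fixed dictionary or basis (Dalalyan and Tsybakov, 2008; Agapiou and Castillo, 2024; Agapiou et al., 2026).

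Theorem 1 compares a whole non-parametric class of priors at each individual target, with no smoothness or spectral assumption. We know of no earlier result of this kind for random measures.

### 1.1 Overview

Section 2 gives a quantitative form of Theorem 1 and relates the spaces $\mathcal S_p$ to the RKHS and to sparse approximation. Section 3 contains two examples. Section 4 checks that the standard processes are tame, and Section 5 derives the consequences for posterior inference. Section 6 lists open problems.

**Remark 2** *A hyperprior over a few parametric families competes with those families. Here the competitor's weights are essentially arbitrary, and merely recording $D$ of them to polynomial accuracy costs $D\log D$ nats. The main step is to remove this logarithm. As in inverse Littlewood–Offord theory (Tao and Vu, 2009), a large small ball probability is shown to force structure. Tying weights together, as $G$ does, is an old regularization device (Nowlan and Hinton, 1992).*

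**Remark 3** *For $\Pi_*$ we bound the average predictive risk of the ordinary posterior, and we prove contraction of every fractional posterior. We do not prove contraction of its ordinary posterior at every sample size. Theorem 14 gives that conclusion for a simpler prior, under further assumptions and with a logarithmic loss.*

## 2. Comparing the Function Spaces of Kernel Models

Throughout, $\mathcal X$ is a standard Borel space and $K$ is measurable with $|K|\le1$. Positive definiteness is needed only where the RKHS is mentioned. Write $K_u=K(\cdot,u)$ and $\bar K=\int K_u\,F_0(du)$. For independent knots $u_j\sim F_0$, the vectors $z_j=K_{u_j}$ are i.i.d. in the unit ball of $L^2(P)$.

In Theorem 5, Propositions 6–8 and their proofs, $C$ and $c$ denote absolute positive constants. Elsewhere they may depend on fixed objects, but not on $\epsilon$, $D$ or $n$. Proofs not given in the text are in Appendix A.

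### 2.1 Exchangeable Random Measures

**Definition 4** *A prior is exchangeable with base measure $F_0$ if*

$$Z=bF_0+\sigma W^\circ+\sum_j\theta_j(\delta_{u_j}-F_0). \tag{3}$$

*Here $(b,\sigma,\theta_1,\theta_2,\dots)$ has an arbitrary joint law with $\sigma\ge0$ and $\sum_j\theta_j^2<\infty$, $W^\circ$ is an $F_0$-Brownian bridge, and the knots are i.i.d. from $F_0$. These three ingredients are independent. The prior is tame if $\mathbb Ee^{\kappa\Xi}\le2$ for some $\kappa\in(0,1]$, where*

$$\Xi=\log(1+|b|+\sigma)+\sum_j\log(1+\theta_j^2).$$

By dominated convergence, any finite exponential moment of $\Xi$ suffices for tameness. On $[0,1]$ with Lebesgue measure, (3) describes all càdlàg processes with exchangeable increments (Kallenberg, 1973). The integral (1) is the random element

$$f=b\bar K+\sigma\Gamma+\sum_j\theta_j(z_j-\bar K)$$

of $L^2(P)$, where $\Gamma$ is centered Gaussian with the covariance of $z_1$.

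### 2.2 Comparison of Small Ball Probabilities

**Theorem 5** *Let $\Pi$ be exchangeable and tame with constant $\kappa$. Let $A\ge1$, $D\ge D_0(A,\kappa)$ and $D^{-A}\le\epsilon\le1$. Then for every $f_0\in L^2(P)$,*

$$\Pi(\|f-f_0\|\le\epsilon)\ge e^{-D}\quad\Longrightarrow\quad\Pi_*(\|f-f_0\|\le9\epsilon)\ge e^{-CAD/\kappa}.$$

*Neither $C$ nor $D_0$ depends on $\mathcal X$, $K$, $F_0$, $P$ or $f_0$.*

The proof has three steps. The first replaces $Z$ by a finite measure with deterministic weights.

**Proposition 6** *Under the hypotheses of Theorem 5, suppose that $\Pi(\|f-f_0\|\le\epsilon)\ge e^{-D}$. Then there is a finite list of deterministic weights with $\mathbf P(\|\sum_j\theta_jz_j-f_0\|\le4\epsilon)\ge e^{-3D}$. The list consists of*

1. *at most $D/(\kappa\log D)$ weights of modulus above $D$, for which $\sum\log|\theta_j|\le D/\kappa$;*
2. *at most $D^{24A}$ weights of modulus at most $D$;*
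3. *two groups of equal weights, whose sizes and moduli are at most $e^{CD/\kappa}$.*

The second step is the central one.

**Proposition 7** *Let $a\ge1$, $D\ge D_0(a)$ and $D^{-a}\le\epsilon\le4$. Let $\theta_1,\dots,\theta_N\in[-D,D]$ with $N\le D^a$, and let $Y$ be a random element of $L^2(P)$ independent of the $z_j$. Suppose that*

$$\mathbf P\Big(\Big\|\sum_j\theta_jz_j-Y\Big\|\le\epsilon\Big)\ge e^{-D}.$$

*Then there is a list of at most $2N$ deterministic weights $\theta_j'$, bounded by $D^{Ca}$ and taking at most $CD/\log D$ distinct values, such that*

$$\mathbf P\Big(\Big\|\sum_j\theta'_jz_j-Y\Big\|\le2\epsilon\Big)\ge e^{-CaD}.$$

The third step shows that $\Pi_*$ pays for each distinct weight only once.

**Proposition 8** *Let a list of weights consist of $r$ groups, the $i$-th containing $N_i\ge1$ copies of $\vartheta_i$. For $0<\epsilon\le1$ and $\delta>0$,*

$$\Pi_*(\|f-f_0\|\le\delta+\epsilon)\ge\mathbf P\Big(\Big\|\sum_j\theta_jz_j-f_0\Big\|\le\delta\Big)\prod_{i=1}^r\Big(\frac{2rN_i(1+|\vartheta_i|)}{\epsilon}\Big)^{-C}.$$

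**Proof of Theorems 5 and 1** Take the list from Proposition 6. Apply Proposition 7 to its second part, with $3D$ and $4\epsilon$ in place of $D$ and $\epsilon$, with $a=24A$, and with $Y$ equal to $f_0$ minus the other two parts. The resulting list reaches the ball of radius $8\epsilon$ with probability at least $e^{-CAD}$.

Treating each large weight as its own group, this list has $r\le CD/(\kappa\log D)$ groups. We bound the negative logarithm of the product in Proposition 8. Each group produced by Proposition 7 contributes at most $CA\log D$. The large weights together contribute at most $CAD/\kappa$, and the last two groups at most $CD/\kappa$. This proves Theorem 5.

If $f_0\in\mathcal S_p(\Pi)$, apply Theorem 5 with $A=\max(1,1/p)$ and $D=B\epsilon^{-p}$ for a large constant $B$. This gives Theorem 1. ■

**Remark 9** *No choice of $\Pi_*$ removes the factor $A$. Let $P=F_0$ be uniform on $[0,1]$, cut the interval into $N\ge400$ equal cells, and let $K(x,u)$ indicate that $x$ and $u$ share a cell. For $\theta\in[0,1/N]^N$, the prior $\sum\theta_j\delta_{u_j}$ is tame with $\kappa=1/2$. It produces the step function with values $\theta$ with probability at least $e^{-D}$, where $D=N\log N$. For $\epsilon=D^{-A}$, a grid of mesh $20\sqrt N\epsilon$ gives at least $e^{(A-2)D}$ such functions with disjoint $9\epsilon$-balls. Any prior gives one of these balls mass at most $e^{-(A-2)D}$.*

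*Some tail condition is also necessary. Given any prior $\Pi_0$ on finite measures, choose $t_D\ge1$ with $\Pi_0(|Z(\mathcal X)|\ge t_D/2)\le e^{-D^2}$ for $D\in\mathbb N$. Let $\Pi$ have one atom, of weight $t_D$ with probability $2^{-D}$. The comparison then fails for $K\equiv1/t_D$, $f_0\equiv1$ and $\epsilon=1/18$.*

### 2.3 The RKHS and Sparse Approximation

Theorem 1 lets us study $\Pi_*$ through whichever competitor is easiest to analyze. A Gaussian competitor gives the connection with regularization.

**Corollary 10** *Let $K$ be a Mercer kernel and $P=F_0$. Let $\phi_j$ be its eigenfunctions, with eigenvalues $\lambda_j=O(j^{-\beta})$ for some $\beta\ge1$. Suppose that $f_0=\sum_jf_j\phi_j$ satisfies*

$$\sum_j\frac{\lambda^2}{\lambda^2+\lambda_j^2}f_j^2=O(\lambda^s)\qquad(\lambda\to0) \tag{4}$$

*for some $s\in(0,2]$. Then $f_0\in\mathcal S_{2/(\beta s)}(\Pi_*)$. In particular $\mathcal H_K\subseteq\mathcal S_{2/\beta}(\Pi_*)$, and $\mathcal H_K\subseteq\mathcal S_2(\Pi_*)$ for every Mercer kernel.*

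Up to a factor of two, the sum in (4) is the squared bias of Tikhonov regularization. The resulting rate $n^{-\beta s/(2\beta s+2)}$ is the minimax rate of Caponnetto and De Vito (2007) when $\beta>1$ and $1\le s\le2$. The conclusion passes to every $P$ with a bounded density with respect to $F_0$.

For a second class of priors the accessible functions can be described exactly. Call a prior *sign-symmetric* if

$$Z=\sigma W+\sum_j\xi_j\theta_j\delta_{u_j}.$$

Here $W$ is white noise with control measure $F_0$ and the $\xi_j$ are independent fair signs, both independent of everything else. The joint law of $\sigma$, the weights and the knots is arbitrary, subject to $\sum\theta_j^2<\infty$. In particular the knots may be dependent and adapted to the kernel.

Let $\mathcal A_p$ be the set of functions whose distance from the $N$-term expansions $\sum_{j\le N}\vartheta_jK_{u_j}$ is $O(N^{-1/p})$.

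**Theorem 11** *The union of $\mathcal S_p(\Pi)$ over all sign-symmetric priors $\Pi$ is $\mathcal A_p$.*

So a sign-symmetric prior learns a function quickly only if that function has good sparse approximations, even when the prior's own draws have no atoms.

## 3. Two Concrete Examples

In both examples $P=F_0$ is uniform on $[0,1]$ and $K(x,u)=x\wedge u-xu$ is the Brownian bridge kernel. Its eigenvalues are $(\pi j)^{-2}$ and its eigenfunctions are $\sqrt2\sin(j\pi x)$.

**Example 1 (No Lévy process is universal)** Let

$$f_0(x)=\sum_{l\ge1}100^{-5l/4}\sin(100^l\pi x).$$

This function lies in $\mathcal H_K$ and satisfies (4) with $s=5/4$, so $f_0\in\mathcal S_{4/5}(\Pi_*)$. We show that $f_0\notin\mathcal S_{4/5}(\Pi)$ for every Lévy process prior $\Pi$.

Let $N=100^l$, and let $\psi_i(x)=\sin^2(N\pi x)$ on the $i$-th interval of length $1/N$ and zero elsewhere. Since $K$ is the Green's function of $-d^2/dx^2$, we have $\int\psi_i\,dZ=-\langle\psi_i'',f\rangle$.

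In units of $N^{-1/4}$, the $l$-th term of $f_0$ contributes $\pm4\pi/3$ to $\langle\psi_i'',f_0\rangle$. The earlier terms contribute at most $\pi^2/(2(100^{3/4}-1))$, by integration by parts, and the later terms at most $4\pi/(100^{5/4}-1)$. Hence $|\langle\psi_i'',f_0\rangle|\ge3N^{-1/4}$.

The $\psi_i''$ are orthogonal with squared norm $2\pi^4N^3$. If $\|f-f_0\|\le\epsilon=\pi^{-2}N^{-5/4}$, Bessel's inequality therefore forces $|\int\psi_i\,dZ|\ge N^{-1/4}$ for at least $N/2$ indices.

These events are independent, and each has probability at most $CN^{-1/2}$. Indeed, a jump of modulus above one falls in the interval with probability $O(1/N)$, and the rest of the integral has second moment $O(1/N)$. Thus

$$\varphi_\Pi(f_0,\epsilon)\ge\tfrac14N\log N-CN,$$

whereas $\epsilon^{-4/5}$ is of order $N$. By Proposition 12 below, no Lévy process posterior contracts at $f_0$ at the rate $n^{-5/14}$.

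**Example 2 (Saturation)** Let $f_0(x)=\sin(2\pi x)$. An $N$-term expansion is piecewise linear with at most $N$ breakpoints. Divide $[1/8,3/8]$ into $2N$ equal intervals. At least $N$ of them have no interior breakpoint, and $|f_0''|$ is bounded below there, so each contributes squared error at least $cN^{-5}$. The $N$-term error is therefore at least $cN^{-2}$.

By Theorem 11 and Proposition 12, no sign-symmetric prior has a posterior contracting at a polynomial rate faster than $n^{-2/5}$, however its knots and weights are chosen. This is also the rate at which Tikhonov regularization saturates for this kernel. Corollary 10 gives $f_0\in\mathcal S_{1/2}(\Pi_*)$, which corresponds to the same rate.

## 4. Process Priors

### 4.1 Gaussian Processes

White noise with a random amplitude $\tau$ has the form (3) with $b=\tau W(\mathcal X)$, $\sigma=\tau$ and no atoms. It is tame whenever $\tau$ has a moment of some positive order. Half-Cauchy and inverse gamma amplitudes are included. Gaussian densities with a non-trivial spatial correlation are not exchangeable and are not covered.

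### 4.2 Lévy Processes

A homogeneous Lévy random measure with control measure $F_0$ has the form (3), where $b=Z(\mathcal X)$ and the $\theta_j$ are its jumps. Suppose its Lévy measure satisfies $\int_{|w|>1}|w|^\gamma\nu(dw)<\infty$ for some $\gamma>0$. Then $\mathbb E|b|^\gamma<\infty$ (Sato, 1999, Theorem 25.3), and

$$\mathbb E\prod_j(1+\theta_j^2)^{\gamma/2}=\exp\int\big[(1+w^2)^{\gamma/2}-1\big]\nu(dw)<\infty .$$

By the Cauchy–Schwarz inequality the prior is tame. This covers gamma processes and all stable processes, with any drift and Gaussian component.

### 4.3 Dirichlet Processes

Let $Z=\sum_jp_jw_j\delta_{u_j}$, where $(p_j)$ is any random probability vector and the marks $w_j$ are i.i.d., integrable and independent of it. Dirichlet and Pitman–Yor weights are special cases. Since $e^{\Xi/3}\le\prod_j(1+p_j|w_j|)$, we have $\mathbb Ee^{\Xi/3}\le e^{\mathbb E|w_1|}$, and the prior is tame.

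## 5. Posterior Inference

The inputs $x_i$ are i.i.d. from $P$. The responses follow either the regression model $y_i\sim\mathbf{No}(f_0(x_i),1)$ or the probit model $\mathbf P(y_i=1\mid x_i)=\Phi(f_0(x_i))$.

Let $p_f$ be the density of one observation and $d_H(f,f_0)$ the Hellinger distance between $p_f$ and $p_{f_0}$. In regression, $d_H^2$ is equivalent to $\int\min\{(f-f_0)^2,1\}\,dP$. In both models $\mathrm{KL}(p_{f_0},p_f)\le\|f-f_0\|^2/2$, since a probit response is a function of a Gaussian one.

Put $L_n(f)=\prod_{i\le n}(p_f/p_{f_0})(x_i,y_i)$. For $0<\rho\le1$, let $\Pi_{n,\rho}$ be the probability measure proportional to $L_n^\rho\,d\Pi$. The ordinary posterior has $\rho=1$, and $\hat p_n$ denotes its predictive density. In regression, the fractional posterior with $\rho<1$ is the exact posterior when the noise variance is overstated as $1/\rho$.

### 5.1 The Universal Model

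The next proposition explains the spaces $\mathcal S_p$. Its second part follows Barron (1999) and Zhang (2006). Its first part iterates a prior mass comparison of the kind used by Castillo (2008), and depends on the prior being the same for all $n$.

**Proposition 12** *Let $\Pi$ be any prior and $\epsilon_n=n^{-1/(2+p)}$.*

1. *Suppose that for some $B$ and $\rho\in(0,1]$ we have $\mathbb E\,\Pi_{n,\rho}(\|f-f_0\|\le B\epsilon_n)\ge1/2$ for all large $n$. Then $f_0\in\mathcal S_p(\Pi)$.*
2. *If $f_0\in\mathcal S_p(\Pi)$, then for every $\rho<1$,*

$$\frac1n\sum_{i=0}^{n-1}\mathbb E\,\mathrm{KL}(p_{f_0},\hat p_i)=O(\epsilon_n^2),\qquad \mathbb E\int d_H^2(f,f_0)\,d\Pi_{n,\rho}=O(\epsilon_n^2). \tag{5}$$

Combining this with Theorem 1 gives the statistical form of our result.

**Theorem 13** *Let $0<r<1/2$. Suppose that the ordinary or fractional posterior of some tame exchangeable prior with base measure $F_0$ contracts at $f_0$ in $L^2(P)$ at rate $n^{-r}$. Then $\Pi_*$ satisfies (5) with $\epsilon_n=n^{-r}$.*

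### 5.2 The Truncated Stable Model

For computation, Pillai et al. (2007) discard the small jumps of a symmetric stable process. This leaves a Lévy measure proportional to $|w|^{-1-\alpha}1\{|w|>w_0\}\,dw$, with $0<\alpha<2$ and $w_0>0$. By Example 1 this prior is not universal. It nevertheless comes within a logarithm of every sign-symmetric prior satisfying

$$\mathbb E\exp\Big[\kappa\Big(\sigma^2+\sum_j\log(1+\theta_j^2)\Big)\Big]<\infty\quad\text{for some }\kappa>0. \tag{6}$$

This includes the symmetric members of Sections 4.2 and 4.3.

**Theorem 14** *Let $K$ be Hölder continuous on $[0,1]^d\times[0,1]^d$ and let $F_0$ be uniform. Suppose that $f_0\in\mathcal S_p(\Pi)$ for a sign-symmetric prior satisfying (6). Then for every $B_n\to\infty$, the ordinary posterior of the truncated stable prior gives the set*

$$\big\{f\mid d_H(f,f_0)>B_n(\log n/n)^{1/(2+p)}\big\}$$

*mass tending to zero in expectation.*

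## 6. Discussion

At the level of polynomial rates, no choice has to be made among tame exchangeable process priors. A Dirichlet process prior on the Lévy measure recovers the prior concentration of each of them, at every target and for every kernel. Theorem 5 does not use positive definiteness, so it also applies to wide two-layer Bayesian networks with bounded units and exchangeable weights (Neal, 1996).

Several problems remain.

1. Ordinary posteriors: For which kernels does the ordinary posterior of $\Pi_*$ contract at the rate in (5) at every sample size?
2. Learning the knots: The comparison holds the base measure fixed. It would be useful to know what is gained by learning it from unlabeled inputs.
3. Computation: The prior (2) suggests a sampler combining birth, death and weight clustering moves. We have no bound on its mixing time, and we have not optimized the large threshold $D_0$.

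## Appendix A. Proofs

The results quoted from the literature are stated in Appendix B. We write $|\cdot|$ for the Euclidean norm and $P_E$ for the orthogonal projection onto $E$.

### A.1 Two Lemmas

The first lemma is a form of volume sampling (Deshpande et al., 2006; Dereziński et al., 2020).

**Lemma 15** *Let $Q$ be a positive definite matrix, $M=Q(I+Q)^{-1}$, and $v$ a vector. There is a vector $v'$ with at most $3\operatorname{tr}M$ non-zero coordinates such that $(v-v')^TQ(v-v')\le3v^TMv$.*

**Proof** Draw a set $S$ of coordinates with probability $\det Q_S/\det(I+Q)$. Differentiating $\det(I+tQ)=\sum_St^{|S|}\det Q_S$ at $t=1$ gives $\mathbb E|S|=\operatorname{tr}M$.

Let $d_S$ be the minimum of $(v-v')^TQ(v-v')$ over $v'$ supported on $S$. Then $d_S\det Q_S$ is the Gram determinant of $v$ and $(e_j)_{j\in S}$ in the inner product defined by $Q$. Hence

$$\sum_Sd_S\det Q_S=\det\begin{pmatrix}v^TQv&v^TQ\\Qv&I+Q\end{pmatrix}=\det(I+Q)\,v^TMv .$$

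So $\mathbb Ed_S=v^TMv$. Apply Markov's inequality to $|S|$ and to $d_S$. ■

**Lemma 16** *Let the coordinates of $v$ lie in $[-1,1]$ and be divided into blocks, each with sum zero. Obtain $v^\pi$ by permuting each block uniformly and independently. If $0\preceq M\preceq I$, then for $s>0$,*

$$\mathbf P\big((v^\pi)^TMv^\pi>4\operatorname{tr}M+8s\big)\le e^{-s}.$$

**Proof** If the coordinates of $h$ all have the same sign, Theorem 17(b) and Hoeffding's lemma give $\mathbb Ee^{\langle h,v^\pi\rangle}\le e^{|h|^2/2}$. For general $h$, splitting into positive and negative parts and using Cauchy–Schwarz gives the bound $e^{|h|^2}$. With $g$ standard Gaussian,

$$\mathbb Ee^{(v^\pi)^TMv^\pi/8}=\mathbb Ee^{\langle M^{1/2}g,v^\pi\rangle/2}\le\mathbb Ee^{g^TMg/4}=\det(I-M/2)^{-1/2}\le e^{\operatorname{tr}M/2}.$$

Markov's inequality completes the proof. ■

### A.2 Proof for Proposition 6

Since $\mathbf P(\Xi>2D/\kappa)\le2e^{-2D}$, we can fix values of $(b,\sigma,\theta)$ with $\Xi\le2D/\kappa$ for which the ball has conditional probability at least $e^{-D}/2$.

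The weights of modulus above $D$ satisfy the first assertion. The others have $\sum\theta_j^2\le(1+D^2)\Xi\le D^4$. Put $\omega=D/\epsilon$ and call a weight *tiny* if $|\theta_j|\le\omega^{-3}D^{-4}$. The tiny weights satisfy $\sum(\omega|\theta_j|)^3\le1$. At most $D^{12}\omega^6\le D^{24A}$ weights are neither large nor tiny.

It remains to replace the tiny weights, the Gaussian part and the drift. Since the probabilities are exponentially small, we use Lindeberg's method with a relative error. Let

$$\Psi(f)=\exp\big(-\omega\sqrt{\epsilon^2+\|f-f_0\|^2}\big).$$

Along any unit direction, the first three derivatives of the square root are bounded by $1$, $1/\epsilon$ and $3/\epsilon^2$. So $\log\Psi$ is $\omega$-Lipschitz, and the third directional derivatives of $\Psi$ are bounded by $7\omega^3\Psi$.

Suppose $\omega|\theta|\le1$, and let $V=\theta(z_1-\bar K)$ and $V'=\theta\Gamma$. These are centered and have the same covariance. Also $\|z_1-\bar K\|\le2$, and $\mathbb E\|\Gamma\|^3e^{\|\Gamma\|}\le C$ because $\Gamma$ is Gaussian with $\mathbb E\|\Gamma\|^2\le1$. Taylor's theorem gives

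$$|\mathbb E\Psi(f+V)-\mathbb E\Psi(f+V')|\le C(\omega|\theta|)^3\Psi(f).$$

By Jensen's inequality both expectations are at least $e^{-1}\Psi(f)$. Exchanging $V$ and $V'$ in a sum of independent terms therefore changes $\mathbb E\Psi$ by a factor of at most $\exp(C(\omega|\theta|)^3)$.

We now make three replacements, each of which costs at most a constant factor in $\mathbb E\Psi$.

1. Replace the tiny terms by Gaussian ones, passing to the limit along partial sums. Together with $\sigma\Gamma$ they form $s\Gamma$, where $s^2\le\sigma^2+D^4$.
2. Replace $s\Gamma$ by $N_1=\lceil(1+\omega s)^6\rceil$ centered atoms of weight $s/\sqrt{N_1}$. Here $N_1(\omega s/\sqrt{N_1})^3\le1$. We now have a finite sum $\sum\theta_jz_j$ plus a term $b'\bar K$.
3. Replace $b'\bar K$ by $N_2=\lceil(1+\omega|b'|)^2\rceil$ atoms of weight $b'/N_2$. This adds an independent vector of expected norm at most $1/\omega$, so the cost is at most a factor $e$.

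The numbers $s$, $N_1$, $|b'|$ and $N_2$ are at most $e^{CD/\kappa}$. The final sum $f_1$ satisfies

$$c\,e^{-(1+\sqrt2)D}\le\mathbb E\Psi(f_1)\le\mathbf P(\|f_1-f_0\|\le4\epsilon)+e^{-4D},$$

which gives the result for large $D$. ■

### A.3 Proof for Proposition 7

All inequalities below are asserted for $D\ge D_0(a)$. Add zero weights so that $N\le2D^a$ is a power of two, and sort the weights in increasing order. Put

$$q=\lceil\sqrt D\rceil,\qquad k_0=\lceil24D/\log D\rceil .$$

*Step 1: grouping the weights.* The width of an interval of indices is its largest weight minus its smallest. We process dyadic intervals level by level, starting with $\{1,\dots,N\}$ as the only active interval. At each level we do the following.

- Retire every active interval of width at most $\epsilon/(4N)$ as a *flat cell*. This includes all singletons.
- Classify the others by the power of two, $w$, for which their width lies in $(w/2,w]$. There are at most $Ca\log D$ classes.
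- From each class, retire as many disjoint collections of $q$ intervals as possible. Each collection is a *bundle*, and its members are *cells*.
- Halve the remaining intervals. The halves are active at the next level.

Fewer than $q$ intervals per class are halved, so each level has at most $Cqa\log D$ active intervals. There are at most $Ca\log D$ levels. The indices are thus partitioned into at most $D^{2/3}$ cells, and the cells of a bundle have equal cardinality.

Let $\bar\theta_j$ be the mean weight in the cell containing $j$. Let $J$ be the set of indices in bundles, and $w_j$ the class of the bundle containing $j$. For $j\in J$ put

$$m_j=\bar\theta_j/w_j,\qquad v_j=(\theta_j-\bar\theta_j)/w_j .$$

Then $|v_j|\le1$, and $v$ sums to zero on every bundle. Moreover,

$$\text{an interval of length one contains the values }m_j\text{ of at most three cells of a given bundle.} \tag{7}$$

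Indeed, among four cells the outer two means are separated by the full ranges of the inner two, and each range has length above $w_j/2$.

*Step 2: reduction to a statement about permutations.* Let $\mathcal C$ be the set of vectors in $\mathbb R^N$ with at most $6k_0$ non-zero coordinates, each a multiple of $\epsilon/(2N)$ of modulus at most $D^{3a}$. This set is invariant under permutations, and $|\mathcal C|\le e^{CaD}$. Define the events

$$\mathcal B=\Big\{\Big\|\sum_j\theta_jz_j-Y\Big\|\le\epsilon\Big\},\qquad 
\mathcal R=\Big\{\min_{h\in\mathcal C}\Big\|\sum_j(\theta_j-\bar\theta_j-h_j)z_j\Big\|\le\epsilon\Big\}.$$

We will prove that

$$\mathbf P(\mathcal B\setminus\mathcal R)\le e^{-D}/2. \tag{8}$$

This suffices. It gives $\mathbf P(\mathcal B\cap\mathcal R)\ge e^{-D}/2$, so for some fixed $h\in\mathcal C$ the weights $\theta'=\bar\theta+h$ reach the ball of radius $2\epsilon$ with probability at least $e^{-D}/(2|\mathcal C|)$. These weights take at most $D^{2/3}+6k_0$ distinct values.

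Let $\pi$ permute the indices of each bundle uniformly and independently. Since the $z_j$ are i.i.d. and independent of $Y$, the probability in (8) is unchanged when $\theta$ and $\bar\theta$ are replaced by $\theta^\pi$ and $\bar\theta^\pi$. We may therefore fix the $z_j$ and $Y$, and bound the probability over $\pi$ alone.

Define $T:\mathbb R^J\to L^2(P)$ by $Te_j=w_jz_j$, with singular values $s_1\ge s_2\ge\cdots$. The event $\mathcal B$ now reads $\|T(m^\pi+v^\pi)-Y'\|\le\epsilon$ for a fixed $Y'$. The next two steps treat complementary cases.

*Step 3: suppose $s_k^2\ge\epsilon^2/(kq)$ for some $k\ge k_0$.* We show that $\mathcal B$ itself is unlikely. Let $E$ be the span of the first $k$ right singular vectors. There is a fixed $y\in E$ such that $\mathcal B$ implies

$$|P_E(m^\pi+v^\pi)-y|\le\epsilon/s_k\le\sqrt{kq}.$$

By Lemma 16, $|P_Ev^\pi|^2\le4k+24D\le kq$ except with probability $e^{-3D}$. It remains to bound the probability that $|P_Em^\pi-y|\le2\sqrt{kq}$.

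Let each index in $J$ choose a cell of its bundle uniformly and independently, and let $\tilde m_j$ be the value of $m$ on the chosen cell. Conditionally on the cells of each bundle being chosen equally often, $\tilde m$ has the law of $m^\pi$. Equal counts are the mode of the multinomial distribution, so the conditioning event has probability at least $(N+1)^{-D^{2/3}}\ge e^{-D}$.

Let $U$ be independent of $\tilde m$, with independent coordinates uniform on $[-1/2,1/2]$. Then $|P_EU|\le\sqrt k$ with probability at least $1/2$. By (7), the coordinates of $\tilde m+U$ are independent with densities at most $3/q$. A ball of radius $3\sqrt{kq}$ in $E$ has volume at most $(C\sqrt q)^k$. Theorem 17(a) gives

$$\tfrac12\,\mathbf P\big(|P_E\tilde m-y|\le2\sqrt{kq}\big)\le\mathbf P\big(|P_E(\tilde m+U)-y|\le3\sqrt{kq}\big)\le(C/\sqrt q)^k\le D^{-k/8}\le e^{-3D}.$$

Thus $\mathbf P(\mathcal B)\le e^{-3D}+2e^{-2D}\le e^{-D}/2$ in this case.

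*Step 4: suppose $s_k^2<\epsilon^2/(kq)$ for all $k\ge k_0$.* We show that $\mathcal R$ is very likely. Put

$$t=D^{5/4}/\epsilon^2,\qquad Q=tT^*T+I/N,\qquad M=Q(I+Q)^{-1}.$$

Since $M\preceq I$ and $M\preceq Q$,

$$\operatorname{tr}M\le k_0+t\sum_{k>k_0}s_k^2+1\le k_0+D^{3/4}(1+\log N)+1\le2k_0 .$$

By Lemma 16, $(v^\pi)^TMv^\pi\le8k_0+16D\le CD$ except with probability $e^{-2D}$. On that event, Lemma 15 supplies $v'$ with at most $6k_0$ non-zero coordinates and

$$t\|T(v^\pi-v')\|^2+|v^\pi-v'|^2/N\le CD .$$

Hence $\|T(v^\pi-v')\|\le\epsilon/4$ and $w_j|v'_j|\le4D(1+\sqrt{CDN})\le D^{3a}$.

Round each $w_jv'_j$ towards zero to a multiple of $\epsilon/(2N)$, and extend by zero off $J$, to obtain $h\in\mathcal C$. Rounding adds an error of at most $\epsilon/2$, and the flat cells add at most $\epsilon/4$. So $\mathcal R$ holds. Thus $\mathbf P(\mathcal R^c)\le e^{-2D}$ in this case, and (8) follows. ■

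### A.4 Proof for Proposition 8

Let $N=\sum_iN_i$. Under (2), the probability of exactly $N$ atoms is $\mathbb E(1+V)^{-2}$ with $V\sim\mathrm{Gamma}(N+1,1)$. By Jensen's inequality this is at least $(N+2)^{-2}$.

The ties among $N$ draws from a unit-mass Dirichlet process are distributed as the cycles of a uniform permutation, and the distinct values are independent draws from the base measure (Antoniak, 1974). The group sizes are therefore $N_1,\dots,N_r$ with probability at least $1/(r!\prod_iN_i)$.

Given this, the $i$-th value lies within $\delta_i=\epsilon/(rN_i)$ of $\vartheta_i$ with probability at least $\delta_i/(\pi(1+|\vartheta_i|)^2)$, independently over $i$. When all of this happens, the function differs from $\sum\theta_jz_j$, after relabeling, by at most $\sum_iN_i\delta_i=\epsilon$. The knots are independent of the weights, so multiplying the probabilities proves the claim. ■

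### A.5 Proof for Corollary 10

Let $\Pi$ be white noise with a half-Cauchy amplitude $\tau$, so that $f=\tau\sum_j\lambda_jg_j\phi_j$ with independent standard normal $g_j$. For small $\epsilon$, put $\lambda=\epsilon^{2/s}$, $D=\lambda^{-1/\beta}$ and $t=D/\epsilon^2$. If $1\le t\tau^2\lambda^2\le4$, then

$$-2\log\mathbb E\big[e^{-t\|f-f_0\|^2/2}\mid\tau\big]=\sum_j\log(1+t\tau^2\lambda_j^2)+t\sum_j\frac{f_j^2}{1+t\tau^2\lambda_j^2}\le CD .$$

For a large constant $B$, the ball of radius $B\epsilon$ thus has conditional probability at least $e^{-CD/2}-e^{-B^2D/2}\ge e^{-CD}$. This range of $\tau$ has probability at least a fixed power of $\epsilon$. So $f_0\in\mathcal S_{2/(\beta s)}(\Pi)$, and Theorem 1 applies.

Functions in $\mathcal H_K$ satisfy (4) with $s=1$, because $\lambda^2/(\lambda^2+\lambda_j^2)\le\lambda/(2\lambda_j)$. Finally, $\sum_j\lambda_j\le1$ gives $\lambda_j\le1/j$. ■

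### A.6 Proof for Theorem 11

If $f_0\in\mathcal A_p$, take $N$-term approximants with error $O(N^{-1/p})$. Choose $N$ with probability $2^{-N}$ and randomize the signs of the $N$-th approximant. This prior gives that approximant mass at least $4^{-N}$, so $f_0\in\mathcal S_p(\Pi)$.

Conversely, let $\Pi$ be sign-symmetric with $\Pi(\|f-f_0\|\le\epsilon)\ge e^{-D}$ and $D\ge2$. We first reduce to a finite sum. Fix $(\sigma,\theta,u)$ for which the conditional probability is at least $e^{-D}/2$. Truncate the series, and replace $\sigma W$ by $\sigma N^{-1/2}\sum_{j\le N}\xi'_j\delta_{u'_j}$ with i.i.d. knots. By the central limit theorem in $L^2(P)$ and the portmanteau theorem, some such approximation gives the ball of radius $2\epsilon$ probability at least $e^{-D}/4$.

Fixing the new knots suitably, we obtain a finite operator $Te_j=\theta_jK_{u_j}$, with all $\theta_j\ne0$, for which

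$$\mathcal B=\{\|T\xi-f_0\|\le2\epsilon\}\quad\text{satisfies}\quad\mathbf P(\mathcal B)\ge e^{-2D}.$$

Under (6), Markov's inequality lets us also arrange $\sum_j\log(1+\theta_j^2)\le CD$.

Let $m$ and $\Sigma$ be the mean and covariance of $\xi$ given $\mathcal B$. Then

$$\|Tm-f_0\|^2+\operatorname{tr}(T\Sigma T^*)\le4\epsilon^2.$$

Also $e^{|m|^2}\le\mathbb E[e^{\langle m,\xi\rangle}\mid\mathcal B]\le e^{2D+|m|^2/2}$, so $|m|^2\le4D$.

Let $E$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue at most $1/8$, and let $k=\dim E$. If $k\ge32D$, then $\mathbb E[|P_E\xi|^2\mid\mathcal B]\le k/4$, and so $\mathbf P(|P_E\xi|^2\le k/2)\ge e^{-2D}/2$. Theorem 17(c) shows that $k\le CD$ in all cases. Since $\Sigma\succeq P_{E^\perp}/8$, we also have $\operatorname{tr}(P_{E^\perp}T^*T)\le32\epsilon^2$.

Put $\delta_j=\min(\theta_j^2,1)/\sum_i\min(\theta_i^2,1)$ and $Q=(D/\epsilon^2)T^*T+\operatorname{diag}(\delta_j)$. For $M=Q(I+Q)^{-1}$,

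$$\operatorname{tr}M\le k+\operatorname{tr}(P_{E^\perp}Q)\le k+32D+1 .$$

Lemma 15 gives $m'$ with at most $CD$ non-zero coordinates and $(m-m')^TQ(m-m')\le12D$. The expansion $Tm'=\sum_j\vartheta_jK_{u_j}$ has at most $CD$ terms and lies within $6\epsilon$ of $f_0$. Taking $D$ of order $\epsilon^{-p}$ proves that $f_0\in\mathcal A_p$.

For later use, note that under (6) the bound $\delta_j(m_j-m_j')^2\le12D$ gives $|\vartheta_j|\le CD(1+|\theta_j|)$. Hence

$$\sum_j\log(1+|\vartheta_j|)\le CD\log D. \tag{9}$$

■

### A.7 Proof for Proposition 12

Write $\varphi(\delta)=\varphi_\Pi(f_0,\delta)$ and $I_{n,\rho}=\int L_n^\rho\,d\Pi$. Restricting the integral to a ball and applying Jensen's inequality gives

$$\mathbb E(-\log I_{n,\rho})\le\varphi(\delta)+n\delta^2/2. \tag{10}$$

For any measurable $h(f)\ge0$, two further applications of Jensen's inequality give

$$\mathbb E\int h\,d\Pi_{n,\rho}\le\log\int e^{h}\,\mathbb EL_n^\rho\,d\Pi+\varphi(\delta)+n\delta^2/2. \tag{11}$$

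For the second part, take $\delta=\epsilon_n$. By the chain rule, the left side of (10) with $\rho=1$ is $\sum_{i<n}\mathbb E\,\mathrm{KL}(p_{f_0},\hat p_i)$. For $\rho<1$ we have $\mathbb EL_n^\rho\le e^{-h}$ with $h=n\min(\rho,1-\rho)d_H^2(f,f_0)$, and (11) applies.

For the first part, $\varphi$ is finite because the posterior is dominated by the prior. Take $h=\varphi(B\epsilon_n)1\{\|f-f_0\|\le B\epsilon_n\}$ in (11). Since $\mathbb EL_n^\rho\le1$,

$$\varphi(B\epsilon_n)\le2\log2+2\varphi(\delta)+n\delta^2 .$$

Choose an integer $R$ with $R^{p/(2+p)}\ge4$, and put $a_j=\varphi(B\epsilon_{R^j})$. With $n=R^j$ and $\delta=B\epsilon_{R^{j-1}}$, we get $a_j\le2a_{j-1}+CR^{jp/(2+p)}$ for large $j$. Hence $a_j=O(R^{jp/(2+p)})$, and monotonicity gives $\varphi(\epsilon)=O(\epsilon^{-p})$. ■

### A.8 Proof for Theorem 14

Let $\epsilon=(\log n/n)^{1/(2+p)}$ and $D=n\epsilon^2=\epsilon^{-p}\log n$. Let $\gamma$ be the Hölder exponent of $K$, and put $\eta=\epsilon/D^2$.

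*Prior mass.* By Appendix A.6 and (9), $f_0$ is within $\epsilon$ of an expansion with at most $C\epsilon^{-p}$ terms and $\sum\log(1+|\vartheta_j|)\le CD$. Write each $\vartheta_j$ as the sum of two jumps with moduli between $w_0+1$ and $w_0+1+|\vartheta_j|$.

Require the process to have exactly this many jumps. Require each size to be within $\eta$ of its prescribed value $w$, and each knot within $(\eta/(1+|w|))^{1/\gamma}$ of its prescribed position. This event has probability at least $e^{-CD}$, and for large $n$ it implies $\|f-f_0\|\le2\epsilon$.

Since $\mathbb E(\log I_{n,1})_+\le\mathbb EI_{n,1}=1$, (10) and Markov's inequality give $\mathbf P(I_{n,1}<e^{-BD})\le C/B$ for every $B>0$.

*Entropy.* The jumps $w_j$ of the truncated process satisfy $\mathbb E\prod_j(D+|w_j|)^{\alpha/2}\le\exp(CD^{\alpha/2})$. For $B'$ large enough, the set

$$\mathcal F=\Big\{\sum_jw_jK_{u_j}\ \Big|\ \sum_j\log(D+|w_j|)\le B'D\Big\}$$

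therefore has prior probability at least $1-e^{-2BD}$.

Round each jump and knot to the accuracies above. This moves a function in $\mathcal F$ by at most $CB'D\eta\le\epsilon$ in the supremum norm, which dominates $d_H$. Since $1/\epsilon$ is polynomial in $D$, a rounded pair has a prefix code of length $C\log(D+|w_j|)$. So $\mathcal F$ is covered by $e^{CB'D}$ Hellinger balls of radius $\epsilon$.

*Conclusion.* For $B''$ large enough, Theorem 17(d) gives tests with type I error tending to zero, and type II error at most $e^{-2BD}$ on $\mathcal F\cap\{d_H>B''\epsilon\}$. The expected posterior mass of $\{d_H>B''\epsilon\}$ is then at most $C/B+o(1)+2e^{-BD}$. Let $n$ and then $B$ tend to infinity. ■

## Appendix B. Quoted Results

**Theorem 17** *In parts (a), (c) and (d), $C$ and $c$ are absolute positive constants.*

*(a) (Rudelson and Vershynin, 2015, Theorem 1.1) If a random vector has independent coordinates with densities at most $\beta$, then its orthogonal projection onto any $k$-dimensional subspace has density at most $(C\beta)^k$.*

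*(b) (Joag-Dev and Proschan, 1983) A uniformly permuted vector is negatively associated, and so is a concatenation $X$ of independent such vectors. In particular $\mathbb E\prod_jg_j(X_j)\le\prod_j\mathbb Eg_j(X_j)$ for non-negative functions $g_j$ that are all increasing or all decreasing.*

*(c) (Hanson–Wright inequality; Rudelson and Vershynin, 2013) If $\xi$ is a vector of independent fair signs and $\dim E=k$, then $\mathbf P(|P_E\xi|^2\le k/2)\le2e^{-ck}$.*

*(d) (Le Cam and Birgé; see Ghosal et al., 2000, Section 7) Let a set of densities be covered by $N$ Hellinger balls of radius $\epsilon$, and let $B\ge C$. Given $n$ i.i.d. observations, there is a test of a density $p_0$ with type I error at most $Ne^{-cB^2n\epsilon^2}$. Its type II error is at most $e^{-cB^2n\epsilon^2}$ at every member of the set at distance more than $B\epsilon$ from $p_0$.*
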